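# Bilinear Hyperplane Hashing with Two Angles and One Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilinear hyperplane hashing (Liu et al., 2012) finds a database point close to a query hyperplane in sub-linear time, with probability at least $1-\frac1c-\frac1e$, where $c$ controls the number of distance computations. The usual proof of such a guarantee estimates two failure events separately and adds the estimates. This paper gives a short, self-contained proof that computes a single expectation instead. We first observe that a hash bit collides exactly when the point-to-hyperplane angle lies between two uniform random angles. We then assign the search a score which never exceeds one and is positive only if the search succeeds. Averaging the score proves the theorem with the larger success probability $(1-\frac1c)(1-\frac1e)$, for every $c>1$ and with all rounding accounted for.

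## 1. Introduction

Margin-based active learning repeatedly asks for the unlabeled sample nearest to the decision boundary of a linear classifier (Tong & Koller, 2001). On a large pool, scanning every sample is too slow. *Locality-Sensitive Hashing* (LSH) (Indyk & Motwani, 1998)(Gionis et al., 1999) avoids such scans when the query is a point, and it was extended to hyperplane queries in (Jain et al., 2010).

The *Bilinear-Hyperplane Hash* (BH-Hash) was introduced in (Liu et al., 2012). The main theorem there, Theorem 2, states that $n^\rho$ hash tables and $cn^\rho$ distance computations suffice to find an approximate near-to-hyperplane neighbor with probability at least $1-\frac1c-\frac1e$, for $c\ge2$. It rests on a collision formula, derived by cases from the random hyperplane formula of (Goemans & Williamson, 1995), and on an adaptation of the LSH analysis in (Gionis et al., 1999). The same success probability was later obtained for multilinear hash functions (Liu et al., 2016). The shortest accounts of the LSH analysis known to us, such as (Christiani, 2017, Sec. 3.1) and (Ahle, 2020, Sec. 2), treat two matters separately: missing the near point, and retrieving too many far points.

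This paper proves the collision formula, the sensitivity theorem and the main theorem from the definitions. Its main idea is to put the near point and the far points into one account. We credit $1$ for reaching the near point, and charge each far point met on the way its share of the distance budget. The expected balance is a lower bound on the success probability, and it is a geometric sum. The earlier proof is already short, so the saving lies more in structure than in length. Sec. 4 compares the two proofs and identifies the classical ideas we use.

## 2. Problem

Let $\mathcal X$ be a database of $n\ge2$ nonzero points in $\mathbb R^d$. A query is a hyperplane $\mathcal P_{\boldsymbol w}$ through the origin with normal $\boldsymbol w\neq\boldsymbol 0$, fixed independently of the hash functions. As in (Liu et al., 2012), the angle and the distance from a point to the query are

$$\alpha_{\boldsymbol x,\boldsymbol w}=\sin^{-1}\frac{|\boldsymbol w^\top\boldsymbol x|}{\|\boldsymbol w\|\|\boldsymbol x\|},\qquad \mathcal D(\boldsymbol x,\mathcal P_{\boldsymbol w})=\alpha_{\boldsymbol x,\boldsymbol w}^2. \tag{1}$$

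Fix $r,\epsilon>0$, and call $\boldsymbol x$ *far* if $\mathcal D(\boldsymbol x,\mathcal P_{\boldsymbol w})>r(1+\epsilon)$. Given that some database point is within distance $r$, a search *succeeds* if it returns a database point that is not far. We assume $r(1+\epsilon)<\pi^2/4$, since otherwise no point is far. Set

$$p_1=\frac12-\frac{2r}{\pi^2},\qquad p_2=\frac12-\frac{2r(1+\epsilon)}{\pi^2},\qquad \rho=\frac{\ln p_1}{\ln p_2}. \tag{2}$$

Then $0<p_2<p_1<\frac12$, $0<\rho<1$, and $p_2^\rho=p_1$.

## 3. Randomized Hyperplane Hashing

We recall the hash functions, specify the search procedure, and then give the complete analysis.

### 3.1. Background – Bilinear Hash Functions

A random member of the BH-Hash family $\mathcal B$ is given by independent vectors $\boldsymbol u,\boldsymbol v\sim\mathcal N(0,I_{d\times d})$. It acts on points and on hyperplanes by

$$h(\boldsymbol z)=\operatorname{sgn}\big((\boldsymbol u^\top\boldsymbol z)(\boldsymbol v^\top\boldsymbol z)\big),\qquad h(\mathcal P_{\boldsymbol w})=-h(\boldsymbol w). \tag{3}$$

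Multiplying $\boldsymbol x$ or $\boldsymbol w$ by a nonzero scalar of either sign changes neither its hash bit nor $\alpha_{\boldsymbol x,\boldsymbol w}$. We ignore the probability-zero event that a projection of one of these vectors vanishes.

### 3.2. Search Procedure

The BH-Hash algorithm is the standard LSH procedure with $L$ tables, $k$ bits per table, and a budget $B$. Each table stores the database under keys formed by $k$ functions from $\mathcal B$, and all $kL$ functions are independent. The query's key selects one bucket in each table.

The algorithm scans these $L$ buckets in order and returns the first entry that is not far. If it reaches the $\lceil B\rceil$-th entry, it returns that entry untested. If the buckets run out, it returns nothing. Entries are counted with repetition across tables. Thus the algorithm computes fewer than $B$ distances, and it succeeds whenever some entry that is not far is preceded by fewer than $B$ far entries.

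### 3.3. Theoretic Analysis

**Lemma 1.** For nonzero $\boldsymbol x,\boldsymbol w\in\mathbb R^d$ and $\alpha=\alpha_{\boldsymbol x,\boldsymbol w}$,

$$\mathbf{Pr}\big[h(\mathcal P_{\boldsymbol w})=h(\boldsymbol x)\big]=\frac12-\frac{2\alpha^2}{\pi^2}. \tag{4}$$

*Proof.* If $\boldsymbol x$ is parallel to $\boldsymbol w$, both sides are zero. Otherwise, rescale so that $\boldsymbol x=(\tan\alpha)\boldsymbol w-\boldsymbol y$ with $\boldsymbol w,\boldsymbol y$ orthonormal. The planar Gaussian vector $(\boldsymbol u^\top\boldsymbol w,\boldsymbol u^\top\boldsymbol y)$ is rotation invariant, so its slope is $\tan\phi$ with $\phi$ uniform on $(-\frac\pi2,\frac\pi2)$. Likewise $\boldsymbol v$ gives an independent uniform angle $\psi$. Now

$$h(\boldsymbol x)h(\boldsymbol w)=\operatorname{sgn}\left(\frac{\boldsymbol u^\top\boldsymbol x}{\boldsymbol u^\top\boldsymbol w}\cdot\frac{\boldsymbol v^\top\boldsymbol x}{\boldsymbol v^\top\boldsymbol w}\right)=\operatorname{sgn}\big((\tan\alpha-\tan\phi)(\tan\alpha-\tan\psi)\big).$$

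A collision means that this sign is negative, i.e., that $\alpha$ lies between $\phi$ and $\psi$. This has probability $2(\frac12+\frac\alpha\pi)(\frac12-\frac\alpha\pi)$. □

**Theorem 1.** *The family $\mathcal B$ is $(r,r(1+\epsilon),p_1,p_2)$-sensitive for $\mathcal D$: a point within distance $r$ collides with the query with probability at least $p_1$, and a far point does so with probability less than $p_2$.*

*Proof.* The right side of eq. (4) is strictly decreasing in $\mathcal D=\alpha^2$. □

**Theorem 2.** *Let $c>1$, and run the BH-Hash algorithm with*

$$k=\lceil\log_{1/p_2}n\rceil,\qquad L=\lceil p_1^{-k}\rceil,\qquad B=cn^\rho .$$

*If some $\boldsymbol x^*\in\mathcal X$ has $\mathcal D(\boldsymbol x^*,\mathcal P_{\boldsymbol w})\le r$, then the algorithm returns a point $\hat{\boldsymbol x}\in\mathcal X$ with $\mathcal D(\hat{\boldsymbol x},\mathcal P_{\boldsymbol w})\le r(1+\epsilon)$ with probability at least*

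$$\Big(1-\frac1c\Big)\Big(1-\frac1e\Big)>1-\frac1c-\frac1e .$$

*A query uses at most $kL$ hash function evaluations and at most $cn^\rho$ distance computations.*

*Proof.* The costs hold by construction. By Theorem 1, each selected bucket contains $\boldsymbol x^*$ with the same probability $q\ge p_1^k$. Since $np_2^k\le1$, the expected number of far entries in a selected bucket is at most

$$np_2^k\le(np_2^k)^\rho=n^\rho p_1^k\le qB/c. \tag{5}$$

For the analysis, go through the $L$ buckets in order, stopping after the first one that contains $\boldsymbol x^*$, if there is one. Score $+1$ for $\boldsymbol x^*$ and $-1/B$ for each far entry, and let $S$ be the total. Then $S\le1$. If $S>0$, then $\boldsymbol x^*$ was reached after fewer than $B$ far entries, so the search succeeds. Hence $S$ is at most the indicator of success.

Bucket $t$ is reached with probability $(1-q)^{t-1}$, independently of its own contents. By eq. (5), its mean score is at least $q-q/c$. Therefore

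$$\mathbf{Pr}[\text{success}]\ \ge\ \mathbf E[S]\ \ge\ \sum_{t=1}^{L}(1-q)^{t-1}\Big(q-\frac qc\Big)=\Big(1-\frac1c\Big)\big(1-(1-q)^L\big). \tag{6}$$

Finally, $(1-q)^L\le e^{-qL}\le 1/e$. □

The statement in (Liu et al., 2012) treats the number of bits $\log_{1/p_2}n$ and the number of tables $n^\rho$ as integers. In that case $p_1^{-k}=n^\rho$. Our Theorem 2 then uses exactly $n^\rho$ tables of $\log_{1/p_2}n$ bits, at most $n^\rho\log_{1/p_2}n$ hash evaluations, and at most $cn^\rho$ distance computations, so it contains that statement in full. For general $n$ we have $L\le n^\rho/p_1+1$, and hence $kL=O(n^\rho\log_{1/p_2}n)$ for fixed $r$ and $\epsilon$. This rounding of $k$ and $L$ is the standard one; see (Ahle, 2020) for a study of the factor $1/p_1$.

## 4. Comparison with Earlier Analyses

The proof is complete at this point, and nothing below is needed for it.

### 4.1. Proof Steps

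The proof of the collision formula in (Liu et al., 2012) quotes the probability that one random hyperplane separates two vectors. It then adds two sign patterns and converts the angle between the vectors into $\alpha$ by completing a square. Lemma 1 works with $\alpha$ throughout and identifies the collision event itself, so it needs neither the quoted formula nor the conversion. Its geometric ingredient, that a Gaussian projection determines a uniform line in a fixed plane, is the one behind (Goemans & Williamson, 1995) and (Charikar, 2002), and we do not claim it as new.

The larger change is in Theorem 2. The usual argument bounds the probability that all tables miss $\boldsymbol x^*$, applies Markov's inequality to the far entries of all $L$ tables, and combines the two estimates by a union bound. Eq. (6) replaces these three steps by the mean of one random variable. The comparison of $S$ with an indicator is a first-moment step of the same kind as Markov's inequality, but it yields the success probability directly.

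Averaging a stopped sum term by term is the classical idea behind Wald's identity (Wald, 1944). Waiting for the near point to appear in a sequence of independent tables is also familiar in LSH, for example in (Christiani et al., 2018). What we add is the use of a single signed score to handle both the limit on tables and the limit on distance computations. We have not seen this argument elsewhere.

### 4.2. Success Probability

The union bound charges for far entries in tables that come after $\boldsymbol x^*$ has been found, and the score does not. At $c=2$, this raises the guarantee from about $0.132$ to about $0.316$.

For this scan, the two per-bucket estimates used in the proof cannot give more than eq. (6). To see this, let $B$ be an integer and consider independent abstract buckets of three kinds:

- with probability $q-q/c$, the bucket holds only $\boldsymbol x^*$;
- with probability $q/c$, it holds $B$ far entries followed by $\boldsymbol x^*$;
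- with probability $1-q$, it is empty.

Each bucket contains $\boldsymbol x^*$ with probability $q$ and has $qB/c$ far entries on average. The search succeeds exactly when some bucket is nonempty and the first such bucket is of the first kind. The probability of this event is the right side of eq. (6). We do not claim that BH-Hash realizes this distribution.

## 5. Conclusions

We have derived the search guarantee of BH-Hash from two elementary observations. A bit collides when the point-to-hyperplane angle falls between two uniform angles, and the success probability is at least the mean of a score with a geometric-sum formula. The proof quotes no earlier hashing result, keeps the original numbers of tables, bits and distance computations, and improves the success probability. The proof of Theorem 2 uses the hash family only through its sensitivity, so it applies unchanged to any LSH family with $0<p_2<p_1<1$.
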